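\documentclass[headings=small]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CU}{\mathrm{CU}}
\newcommand{\PDT}{\mathrm{PDT}}
\newcommand{\Trees}{\mathcal{B}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\tp}{top}

\title{The Summed Start-up Costs as a Sum of Interval Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Brandenberg, Huber and Silbernagl on the summed start-up costs of a generating unit. It states that for a concave start-up cost function, the non-trivial facets of the convexified epigraph are induced by binary trees, one facet per tree in the strictly concave case, and can be separated in linear time. We write the summed costs as a weighted sum of maxima over intervals. A binary tree inequality arises by replacing each maximum with one of its arguments, so its slack is an explicit sum of non-negative terms.
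\end{abstract}

\section{Introduction}

Restarting a thermal unit becomes more expensive the longer it has been offline, and the way in which these costs are modeled affects the strength of a Unit Commitment formulation. Strong models with additional variables are based on temperatures \citep{SHB}, shortest paths \citep{QW}, or matchings \citep{KOW}.

In the space of the on/off variables, the convex hull of the epigraph of the summed start-up costs was determined by \citet{BHS}. For concave start-up costs and $T$ periods, they show that its facets, apart from those given by the variable bounds, are exactly the ones induced by their \emph{binary tree inequalities} (BTIs). Under strict concavity different trees give different facets, and separation takes time $O(T)$. Their proof is motivated by sequential lifting. It develops a calculus of ranks and of top-left and top-right nodes, and then treats validity, tightness and non-tightness by three separate inductions. Further constructions yield the dimension of the faces, sufficiency, and irredundancy.

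There is a standard way to shorten this. Their monotonicity lemma says that the summed costs are submodular, so the greedy theorem of \citet{Edmonds}, in the form given by \citet{Lovasz}, describes the hull by one inequality for each of the $T!$ orders of the periods. This moves validity and sufficiency into the cited theorem. One must still show that the inequality of an order depends only on an associated tree, and that different trees give different inequalities.

We prove the full result without lifting orders or submodularity. For explicit weights~$w_I$ on the intervals~$I$ of periods, the summed start-up costs of a schedule~$v$ and the right-hand side of the BTI of a tree~$B$ turn out to be
\[
  \sum_I w_I \max_{t\in I} v_t
  \qquad\text{and}\qquad
  \sum_I w_I\, v_{\tp_B(I)},
\]
where $\tp_B(I)$ is the node of $I$ closest to the root. This simplifies the proof, since
\begin{itemize}
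  \item both formulas come from the same telescoping sum,
  \item comparing them term by term replaces all three inductions and also shows that the facets are distinct, and
  \item apart from basic facts on polyhedra, no external result is needed.
\end{itemize}

The ingredients have a history. The weights are the second differences commonly used to represent Monge matrices \citep{BKR}. The coefficients in the second formula are the vertex coordinates given by \citet[Corollary~8.2]{Postnikov} for a weighted version of the associahedron of \citet{Loday}. Moreover, all deformations of that polytope are known to decompose along intervals; see \citet[Section~1.4.3]{PSZ}. Rounding at a threshold (Section~\ref{sec:sufficiency}) goes back to \citet{Lovasz} and is also used by \citet{BHS}, and convexifying a function term by term is classical in pseudo-Boolean optimization \citep{Crama}. Our contribution is the interval expansion of the start-up costs and the resulting direct proof.

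\section{Preliminaries}

We use the model of \citet{BHS} in a lighter notation. The periods $[T]=\{1,\dots,T\}$ have lengths $L_1,\dots,L_T>0$, and before period~$1$ the unit has been offline for a time $\PDT\ge0$. A start-up after an offline time~$x$ costs $\CU(x)$, where $\CU:\R_{\ge0}\to\R_{\ge0}$ is non-decreasing and concave with $\CU(0)=0$. A jump at~$0$, representing fixed costs, is allowed.

Let $s_0:=0$ and $s_t:=\PDT+L_1+\dots+L_t$ for $t\in[T]$, and define
\begin{equation}\label{eq:c}
  c(a,b):=\CU(s_b-L_b-s_a)\qquad\text{for } 0\le a<b\le T.
\end{equation}
This is the cost incurred in an online period~$b$ if the preceding online period is~$a$, where $a=0$ means that there is none. An offline time reaching the end of the horizon is free, so we set $c(a,T+1):=0$ for $0\le a\le T$. We also set $c(t,t):=0$ for $t\in[T]$.

A schedule is a vector $v\in\{0,1\}^T$, where $v_t=1$ means that period~$t$ is online. If its online periods are $t_1<\dots<t_k$ and $t_0:=0$, then its summed start-up costs are
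\begin{equation}\label{eq:D}
  D(v):=\sum_{m=1}^k c(t_{m-1},t_m).
\end{equation}
The polyhedron to be described is
\[
  P:=\conv(\epi D)=\conv\{(v,z)\in\{0,1\}^T\times\R : z\ge D(v)\},
\]
which has dimension $T+1$. In \citet{BHS}, $D$, $z$ and $P$ are denoted by $\mathrm{DCU}^\Sigma$, $\mathrm{cu}^\Sigma$ and $\epi(\mathrm{LCU}^\Sigma)$.

An \emph{interval} is a set $[i,j]=\{i,\dots,j\}$ with $1\le i\le j\le T$, and sums over $I$ range over all intervals. The proof is arranged as follows:
\begin{itemize}
  \item Section~\ref{sec:weights} expands $D$ into interval maxima,
  \item Section~\ref{sec:trees} explains how a tree selects one node from each interval,
  \item Section~\ref{sec:bti} computes the slack of a BTI,
  \item Section~\ref{sec:sufficiency} deduces the facets of $P$, and
  \item Section~\ref{sec:separation} treats the separation problem.
\end{itemize}

\section{Interval Weights}\label{sec:weights}

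We define the \emph{weight} of the interval $[i,j]$ as
\begin{equation}\label{eq:w}
  w_{[i,j]}:=\bigl(c(i-1,j)-c(i,j)\bigr)-\bigl(c(i-1,j+1)-c(i,j+1)\bigr).
\end{equation}
Single periods may have negative weight. The next lemma is the only place where the assumptions on $\CU$ enter.

\begin{lemma}\label{lem:sign}
If $i<j$, then $w_{[i,j]}\ge0$. If $\CU$ is strictly concave, this inequality is strict.
\end{lemma}
\begin{proof}
Let $x:=s_j-L_j-s_i\ge0$, $p:=s_i-s_{i-1}>0$ and $q:=L_j>0$. Then
\[
  w_{[i,j]}\ge\bigl(\CU(x+p)-\CU(x)\bigr)-\bigl(\CU(x+q+p)-\CU(x+q)\bigr).
\]
Indeed, for $j<T$ both sides are equal. For $j=T$ the left-hand side equals the first bracket, and the second bracket is non-negative. Finally, the increment of a concave function over a step of length~$p$ does not increase when the step is moved to the right, and it decreases if the function is strictly concave.
\end{proof}

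\begin{lemma}\label{lem:telescope}
For $0\le a<t<b\le T+1$,
\[
  \sum_{I:\ t\in I\subseteq[a+1,b-1]} w_I=c(a,t)+c(t,b)-c(a,b).
\]
\end{lemma}
\begin{proof}
Summing \eqref{eq:w} over $j=t,\dots,b-1$ gives
\[
  \bigl(c(i-1,t)-c(i,t)\bigr)-\bigl(c(i-1,b)-c(i,b)\bigr).
\]
Now sum over $i=a+1,\dots,t$ and use $c(t,t)=0$.
\end{proof}

\begin{corollary}\label{cor:expansion}
On $\{0,1\}^T$, the summed start-up costs $D$ coincide with
\[
  F:\R^T\to\R,\qquad F(v):=\sum_I w_I\max_{t\in I}v_t.
\]
\end{corollary}
\begin{proof}
For a schedule~$v$, $F(v)$ is the total weight of the intervals containing an online period. The first online period of $I$ is $t_m$ iff $t_m\in I\subseteq[t_{m-1}+1,T]$. By Lemma~\ref{lem:telescope} with $b=T+1$, these intervals have total weight $c(t_{m-1},t_m)$, which is the $m$-th term of~\eqref{eq:D}.
\end{proof}

\section{Notation for Binary Trees}\label{sec:trees}

A \emph{binary tree} on an interval is built by choosing one of its elements as the root, and repeating this on the part to the left and the part to the right of the root, as long as they are non-empty. Let $\Trees$ be the set of binary trees on $[T]$. These are the rank-labeled binary trees of \citet{BHS}, and their number is the Catalan number~$C_T$. For $B\in\Trees$, let $S(t)$ be the interval in which $t$ was chosen as the root, that is, the node set of the subtree at~$t$.

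For each interval~$I$ there is exactly one node~$t$ with
\begin{equation}\label{eq:top}
  t\in I\subseteq S(t),
\end{equation}
namely the first element of $I$ to be chosen. Indeed, $I$ stays within one part until that choice, and no later part contains the chosen element. We denote this node by $\tp_B(I)$.

Following \citet{Vuillemin}, $B$ is a \emph{Cartesian tree} for $v\in\R^T$ if every node~$t$ maximizes $v$ on $S(t)$. Each $v$ has a Cartesian tree, obtained by always choosing a maximizer as the root. Conversely, for $B\in\Trees$ consider the open set
\[
  U_B:=\{v\in(0,1)^T : v_t>v_k \text{ for all } t\in[T],\ k\in S(t)\setminus\{t\}\}.
\]
It is non-empty, as it contains the vector with $v_t=|S(t)|/(T+1)$. For $v\in U_B$ every choice of a maximizer is forced, so $B$ is the only Cartesian tree for~$v$.

\section{The Binary Tree Inequalities}\label{sec:bti}

\begin{definition}[\citealp{BHS}]
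The \emph{binary tree inequality} of $B\in\Trees$ is $z\ge\ell_B(v):=\sum_{t\in[T]}\alpha_tv_t$, where
\begin{equation}\label{eq:alpha}
  \alpha_t:=c(a,t)+c(t,b)-c(a,b)\qquad\text{for } S(t)=[a+1,b-1].
\end{equation}
\end{definition}

In the original notation, $\alpha_t$ is $\delta^t(l,r)$, where $l=t-a-1$ and $r=b-t-1$ are the sizes of the two subtrees below~$t$. The case $t+r=T$, treated separately there, is covered by $c(\cdot,T+1)=0$.

\begin{lemma}\label{lem:slack}
For all $B\in\Trees$ and $v\in\R^T$ we have $\ell_B(v)\le F(v)$, with equality if $B$ is a Cartesian tree for~$v$. If $\CU$ is strictly concave, equality holds only in this case.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:telescope} and \eqref{eq:top}, $\alpha_t$ is the total weight of the intervals~$I$ with $\tp_B(I)=t$. Hence
\begin{equation}\label{eq:slack}
  F(v)-\ell_B(v)=\sum_I w_I\Bigl(\max_{t\in I}v_t-v_{\tp_B(I)}\Bigr).
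\end{equation}
The terms with $|I|=1$ vanish, and all others are non-negative by Lemma~\ref{lem:sign}. If $B$ is a Cartesian tree for~$v$, then every bracket is zero, since $I\subseteq S(\tp_B(I))$. Otherwise some node~$t$ does not maximize $v$ on $I:=S(t)$. Then $\tp_B(I)=t$ and $|I|\ge2$, so the term of $I$ is positive if $\CU$ is strictly concave.
\end{proof}

For example, three periods of length~$1$ with $\PDT=0$, $\CU(1)=2$ and $\CU(2)=3$ give
\[
  F(v)=-2v_1-2v_2+\max\{v_1,v_2\}+2\max\{v_2,v_3\}+\max\{v_1,v_2,v_3\}.
\]
The tree whose root~$3$ has the child~$1$ selects $v_1$, $v_3$ and $v_3$ from the three maxima, so its BTI is $z\ge-v_1-2v_2+3v_3$.

\section{Sufficiency of the BTIs}\label{sec:sufficiency}

The following two theorems form the main result of \citet{BHS}.

\begin{theorem}\label{thm:hull}
It holds that
\begin{align*}
  P&=\{(v,z)\in[0,1]^T\times\R : z\ge\ell_B(v)\text{ for all } B\in\Trees\}\\
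   &=\{(v,z)\in[0,1]^T\times\R : z\ge F(v)\}.
\end{align*}
\end{theorem}
\begin{proof}
Every vector has a Cartesian tree, so $F=\max_{B\in\Trees}\ell_B$ by Lemma~\ref{lem:slack}. Thus both lines describe the same convex set. It contains $\epi D$ by Corollary~\ref{cor:expansion}, and therefore contains~$P$.

Conversely, let $v\in[0,1]^T$. For $\theta\in(0,1]$, let $u^\theta$ be the schedule with $u^\theta_t=1$ iff $v_t\ge\theta$. Then $\max_{t\in I}u^\theta_t=1$ iff $\theta\le\max_{t\in I}v_t$, and so
\[
  \int_0^1\max_{t\in I}u^\theta_t\,d\theta=\max_{t\in I}v_t
  \qquad\text{for every interval } I.
\]
The case $|I|=1$ shows that $\int_0^1u^\theta\,d\theta=v$. Summing with the weights~$w_I$ shows, by Corollary~\ref{cor:expansion}, that $\int_0^1D(u^\theta)\,d\theta=F(v)$. Hence $(v,F(v))$ is a convex combination of the finitely many points $(u^\theta,D(u^\theta))$. So it lies in~$P$, as does every $(v,z)$ with $z\ge F(v)$.
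\end{proof}

\begin{theorem}\label{thm:facets}
The facets of $P$ are exactly the faces induced by the BTIs and by the $2T$ bounds $0\le v_t\le1$. If $\CU$ is strictly concave, then different trees induce different facets. In that case these inequalities form an irredundant description of~$P$, which has $C_T+2T$ facets.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:hull}, all these inequalities are valid and every facet is induced by one of them. The face of a bound contains the product of the corresponding facet of $[0,1]^T$ with the ray $[\max D,\infty)$. So the bounds induce $2T$ different unbounded facets.

The face of the BTI of $B$ is bounded. By Lemma~\ref{lem:slack} it contains $(v,F(v))$ for all $v$ in the non-empty open set~$U_B$, so it has dimension~$T$ and is a facet. A tree $B'\ne B$ is not a Cartesian tree for any such~$v$. If $\CU$ is strictly concave, Lemma~\ref{lem:slack} gives $\ell_{B'}(v)<F(v)$, so these points do not lie on the facet of~$B'$.
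\end{proof}

\section{Separation}\label{sec:separation}

As in \citet{BHS}, separation amounts to computing one Cartesian tree. We use the stack method of \citet{GBT}, which yields the coefficients~\eqref{eq:alpha} directly.

\begin{proposition}
The separation problem for $P$ can be solved with $O(T)$ arithmetic operations, comparisons, and evaluations of $\CU$.
\end{proposition}
\begin{proof}
Given $(v,z)$, first check the bounds $0\le v_t\le1$. If they hold, let $B$ be the Cartesian tree for $v$ obtained by always choosing the leftmost maximizer. By Lemma~\ref{lem:slack} and Theorem~\ref{thm:hull}, either $(v,z)\in P$ or the BTI of $B$ is violated. After computing $s_0,\dots,s_T$, we only need the intervals $S(t)=[a+1,b-1]$ to write down this BTI.

Set $v_0:=v_{T+1}:=2$. Each of $a$ and $b$ either lies outside $[T]$ or is the leftmost maximizer on an interval containing~$t$. Thus $v_a\ge v_t$ and $v_b>v_t$. Since $t$ is the leftmost maximizer on $S(t)$, it follows that $a$ is the last index before $t$ with $v_a\ge v_t$, and $b$ is the first index after $t$ with $v_b>v_t$.

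Start with a stack containing~$0$. For $k=1,\dots,T+1$, pop indices as long as the uppermost one has a value smaller than~$v_k$, and then push~$k$. The values on the stack are non-increasing from bottom to top, so each index is popped by the first later index of larger value. In particular, $t$ is popped in step~$b$. When $t$ is pushed, the indices strictly between $a$ and $t$ have been popped and $a$ has not, so $a$ lies directly beneath~$t$. Hence $a$ and $b$ can be read off when $t$ is popped. Each index is pushed once and popped at most once, which takes $O(T)$ steps in total.
\end{proof}

\section{Conclusion}

The correspondence between facets and binary trees rests on the slack formula~\eqref{eq:slack}: the summed start-up costs are a weighted sum of interval maxima, and a tree records where these maxima are attained. The argument uses the start-up cost function only through the signs in Lemma~\ref{lem:sign}. It therefore applies unchanged to any costs $c(a,b)$, for instance ones depending on the time of day, whose weights~\eqref{eq:w} are non-negative for $i<j$. Positivity of these weights then takes the place of strict concavity.

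\end{document}
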